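# Deterministic plus random matrices with a forbidden gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic Hermitian $N\times N$ matrix of polynomially bounded norm is perturbed by a GUE matrix, and the sum is conditioned to have no eigenvalue in an interval of half-width $\Delta$. The interval lies in the bulk, at a point where the mean level spacing $\delta$ and the Thouless energy $E_c$ satisfy $E_c\ge N^{\kappa}\delta$ for some fixed $\kappa>0$. For $\delta\ll\Delta\le E_c/(\log N)^6$, smooth linear statistics on the scale of the gap are proved to be asymptotically Gaussian. Their covariance is the one conjectured by Kanzieper and Freilikher for chaotic systems with a forbidden gap and broken time reversal symmetry. Local correlations inside the two bands, at distances of order $\Delta$ from the gap, remain those of the sine process. The ensemble need not be unitary invariant, and the conditioning event may have probability as small as $\exp(-N^{2-o(1)})$.

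## I. Introduction

When the eigenvalues of a large random matrix are kept out of an interval, they form two bands that interact across the gap. Such spectra arise in matrix models with a double-well potential and in the study of large level spacings. For unitary invariant ensembles, Kanzieper and Freilikher [1] found that a gap $(-\Delta,\Delta)$ leaves the local correlations intact but changes the smoothed ones. With the outer edges sent to infinity, their connected correlator is

$$
\overline{\langle\delta\nu(\varepsilon)\,\delta\nu(\varepsilon')\rangle}
=-\frac{\operatorname{sgn}(\varepsilon\varepsilon')}{2\pi^2(\varepsilon-\varepsilon')^2}\,
\frac{\varepsilon\varepsilon'-\Delta^2}{\sqrt{(\varepsilon^2-\Delta^2)(\varepsilon'^2-\Delta^2)}},
\qquad |\varepsilon|,|\varepsilon'|>\Delta. \tag{1}
$$

They conjectured that Eq. (1) holds beyond invariant ensembles, in chaotic systems with a forbidden gap and broken time reversal symmetry, on scales below the Thouless energy.

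The conjecture does not name a model. We consider the standard non-invariant ensemble that has a Thouless energy,

$$
H=H_0+\sqrt t\,G, \tag{2}
$$

where $H_0$ is a deterministic Hermitian $N\times N$ matrix and $G$ is Hermitian with density proportional to $\exp(-\frac12\operatorname{Tr}G^2)$. We read "forbidden" literally: $H$ is conditioned to have no eigenvalue in $(-\Delta,\Delta)$. All of $H_0,t,\Delta$ may depend on $N$.

The energy scales are fixed by Pastur's equation [2],

$$
g(z)=\operatorname{Tr}\,(H_0-z-tg(z))^{-1},\qquad \operatorname{Im}z>0,\quad \operatorname{Im}g>0, \tag{3}
$$

whose solution extends continuously to the real axis [3]. We suppose $\operatorname{Im}g(0)>0$. The mean level spacing at the origin is then $\delta=\pi/\operatorname{Im}g(0)$. The golden-rule width $\Gamma=t/\delta$ plays the part of the Thouless energy [4]. More precisely, we call $E_c$ a *Thouless energy* if

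$$
E_c\le\Gamma\qquad\text{and}\qquad \delta\,|g(z)-g(0)|\le |z|/E_c\quad\text{for }|z|\le E_c. \tag{4}
$$

Our standing assumptions are Eq. (4) and, for some fixed $\kappa>0$,

$$
E_c\ge N^\kappa\delta,\qquad \|H_0\|\le N^{1/\kappa}\delta,\qquad \Delta/\delta\to\infty,\qquad \Delta\le E_c/(\log N)^6. \tag{5}
$$

For example, let $\|H_0\|$ be bounded, $t=1/N$ and $\delta=O(1/N)$. Then $E_c$ can be taken of order one (Sec. II), and the gap may span a number of mean spacings of order $N/(\log N)^6$.

For invariant ensembles, multi-band fluctuations are well understood [5–8]. Gaps in the circular ensemble and the sine process have been analysed through Toeplitz and Fredholm determinants [9]. With an external source $H_0$, Riemann–Hilbert methods treat non-Gaussian weights when the source has a special form, such as an equispaced spectrum [10].

For the ensemble (2) without a gap, the sine law [11] and mesoscopic central limit theorems [12,13] are known. These theorems cannot simply be conditioned on a gap, which is an event of probability at most $C\exp(-c\Delta^2/\delta^2)$. For wide gaps this is far below even the stretched-exponential error probabilities of local laws [14]. Large deviation theory [15] reaches such events, but does not resolve fluctuations of order one. A gap already present in the limiting density is a different problem, and Riabov [16] found other covariances near such gaps in Wigner-type matrices.

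This paper proves the conjecture for the ensemble (2) under assumptions (4) and (5), that is, from the level spacing up to the Thouless energy, apart from a logarithmic factor. Theorem 1 shows that local correlations inside the bands obey the sine law. Theorem 2, the main result, is a central limit theorem with covariance (1). We use loop equations in the manner of Johansson [17]. They do not close in the presence of $H_0$, and we control the extra term by correlation inequalities that hold for every $H_0$ and every gap.

## II. General relations

We write $c,C$ for positive constants independent of $N$, take $N$ large, and put $\Lambda=\log N$. Energies are measured in units of $\delta$. Thus $\Gamma=t$ and $g(0)=\alpha+i\pi$ with $\alpha$ real. The Cauchy–Schwarz inequality in Eq. (3) gives $|g|^2\le N/t$, so $N^\kappa\le t\le N$ and $|\alpha|\le\sqrt N$.

Condition (4) holds with $E_c=c\Gamma$ whenever at least $c\Gamma$ eigenvalues of $H_0$ lie within $C\Gamma$ of $\omega=tg(0)$. Indeed, $t\operatorname{Tr}|H_0-\omega|^{-2}=1$, and $w\mapsto w-t\operatorname{Tr}(H_0-w)^{-1}$ inverts $z\mapsto z+tg(z)$. Its derivative at $\omega$ has real part $2t(\operatorname{Im}\omega)^2\operatorname{Tr}|H_0-\omega|^{-4}\ge c$. Its second derivative is $O(1/\Gamma)$ for $|w-\omega|\le\Gamma$. The inverse function theorem gives the claim, which covers the example in Sec. I.

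Let $\mathbb P_\Delta$ be the conditioned law of the eigenvalues $x=(x_1,\dots,x_N)$, and $\mathbb P_0$ the unconditioned law. The symbols $\mathbb P,\mathbb E$ refer to either. With $V$ the Vandermonde determinant and $B=H_0/t$, the density is proportional to

$$
V(x)^2I(x)\prod_i e^{-x_i^2/2t}\,\mathbf 1_{|x_i|\ge\Delta},\qquad
I(x)=\int_{\mathrm U(N)}\exp\Big(\sum_i x_i(UBU^*)_{ii}\Big)dU. \tag{6}
$$

The function $I$ is smooth, positive and symmetric. The following lemma is proved in Appendix A.

**Lemma 1.** *For $i\ne j$, the quantities $c_{ij}=-\partial_i\partial_j\log I$ satisfy*

$$
0\le c_{ij}\le (x_i-x_j)^{-2},\qquad \partial_i^2\log I=\sum_{j\ne i}c_{ij}.
$$

For a configuration $X$ of $N-1$ points, put $m(y|X)=\partial_y\log I(y,X)$. Then $|m|\le\|B\|$. By Lemma 1, $m$ is nondecreasing in $y$, nonincreasing in each point of $X$, and invariant under a common translation.

Let $n_X(s)$ be the number of points of $X$ in $(-\infty,s]$. Moving the ordered points of $X'$ one at a time to those of $X$, we obtain

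$$
m(y|X)-m(y|X')\le\int\frac{(n_X(s)-n_{X'}(s))_+}{(s-y)^2}\,ds, \tag{7}
$$

because the numerator counts the points that cross $s$ leftwards.

To measure fluctuations, put $\xi(f)=\sum_if(x_i)-\mathbb E\sum_if(x_i)$ and

$$
[f]=\inf_k\big\{\|k\|_{L^1(\mathbb R^2)}+\|(x-y)k(x,y)\|_{L^2(\mathbb R^2)}\big\}.
$$

The infimum is over antisymmetric $k$ with $f'(x)=\int k(x,y)\,dy$. This seminorm is invariant under translations and dilations.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Then

$$
[f]\le C\sup_x(1+|x|)^{3/2}|f'(x)|\quad\text{if }f(\pm\infty)=0, \tag{8}
$$

$$
[\vartheta-\vartheta(\cdot/b^{\,j})]\le 2j+C\sqrt{jb}\quad\text{for }b\ge2,\ j\in\mathbb N. \tag{9}
$$

These two bounds and the next two lemmas are proved in Appendix B. We write $n=n_x$ for the eigenvalue counting function.

**Lemma 2.** *For all $H_0$, $t>0$, $\Delta\ge0$ and bounded real $f\in C^1$, one has $\mathbb P_\Delta(|\xi(f)|>\lambda[f])\le Ce^{-c\lambda^2}$ for $\lambda>0$, with absolute constants.*

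**Lemma 3.** *For all $H_0$, $t>0$, $\Delta\ge0$ and $s\in\mathbb R$,*

$$
|\mathbb E_\Delta n(s)-\mathbb E_0n(s)|\le\mathbb E_0\,\#\{i:|x_i|<\Delta\}.
$$

Appendix C derives the following rigidity estimate from Lemma 2.

**Lemma 4.** *Under assumptions (4) and (5), $\mathbb P\big(\sup_s|n(s)-\mathbb En(s)|>\Lambda^2\big)\le e^{-c\Lambda^2}$.*

Define

$$
Y(z)=\sum_i\frac1{x_i-z}-\alpha,\qquad
\phi_i=\partial_i\log I-\frac{x_i}t-2\alpha,\qquad
Q_u=\sum_iu(x_i)\phi_i .
$$

Lemma 2 and Eq. (8) give

$$
\mathbb E|Y(z)-\mathbb EY(z)|^2\le C|\operatorname{Im}z|^{-2},\qquad
\mathbb E|Y'(z)-\mathbb EY'(z)|^2\le C|\operatorname{Im}z|^{-4}. \tag{10}
$$

Let $u\in C_c^\infty(\mathbb R)$, with $u(\pm\Delta)=0$ if the gap is present. Integration by parts in Eq. (6) gives, for bounded $\Psi$ with bounded derivatives,

$$
\mathbb E[\mathcal L_u\Psi]=-\mathbb E\sum_iu(x_i)\partial_i\Psi,\qquad
\mathcal L_u=\sum_{i,j}\frac{u(x_i)-u(x_j)}{x_i-x_j}+2\alpha\sum_iu(x_i)+Q_u. \tag{11}
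$$

The terms with $i=j$ are read as $u'(x_i)$. In particular $\mathbb E\mathcal L_u=0$.

For $v\in C_c^\infty(\mathbb R)$, choose an extension $\tilde v\in C_c^\infty(\mathbb C)$ with $|\bar\partial\tilde v(\zeta)|\le C|\operatorname{Im}\zeta|^2$, and put

$$
\langle v,F\rangle=\frac1\pi\int\bar\partial\tilde v(\zeta)\,F(\zeta)\,d^2\zeta .
$$

If $F$ is holomorphic off $\mathbb R$ and locally $O(|\operatorname{Im}\zeta|^{-2})$, this is the jump of $F/2\pi i$ across $\mathbb R$, tested against $v$. In particular $\langle v,(x-\zeta)^{-1}\rangle=v(x)$ and $\langle v,1\rangle=0$. Hence

$$
\mathcal L_u=-\ell\,\langle v,Y(\ell\zeta)^2\rangle+Q_u\qquad\text{for }u=v(\cdot/\ell). \tag{12}
$$

For the functions $u$ used below, $|Q_u|\le N^C$ deterministically. The exceptional event of Lemma 4 therefore contributes $o(1)$ to expectations of $Q_u$.

## III. Mapping the external source onto a constant force

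The only term of Eq. (12) that does not close is $Q_u$. We show that it is negligible near the gap, both in the mean density and in the fluctuations. We use three parameters,

$$
\epsilon=\Lambda^{-3},\qquad L=\epsilon E_c,\qquad S=\epsilon L,
$$

so that $\Delta\le S$.

### A. Spectrum without a gap

**Lemma 5.** *For $|z|\le E_c/2$ and $\eta=\operatorname{Im}z>0$,*

$$
|\mathbb E_0Y(z)-i\pi|\le C\big(|z|/E_c+1/\eta\big).
$$

*Proof.* We use characteristics, as in Ref. [13]. Let $R_\tau(z)=\operatorname{Tr}(H_0+\sqrt\tau G-z)^{-1}$ and $M_\tau=\mathbb E_0R_\tau$. Itô's formula and Eq. (10), which holds for every $\tau$, give

$$
\partial_\tau M_\tau=\mathbb E_0[R_\tau R_\tau']=M_\tau M_\tau'+O(\eta^{-3}).
$$

Put $g=g(z)$, $z_\tau=z+(t-\tau)g$, $\eta_\tau=\operatorname{Im}z_\tau$ and $e(\tau)=M_\tau(z_\tau)-g$. Then $e(0)=0$ by Eq. (3), and $e'=eM_\tau'(z_\tau)+O(\eta_\tau^{-3})$. Also $|M_\tau'(z_\tau)|\le(\operatorname{Im}g+|e|)/\eta_\tau$. Therefore $d=\eta_\tau|e|$ satisfies

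$$
d'\le(d^2+C)\,\eta_\tau^{-2}.
$$

Since $\operatorname{Im}g\ge\pi-1$, we have $\int_0^t\eta_\tau^{-2}d\tau\le1/\eta$. So $|e(t)|\le C\eta^{-2}$ once $\eta$ exceeds a constant, and Eq. (4) gives the claim there.

For smaller $\eta$, the monotonicity of $\eta\operatorname{Im}M_t$ in $\eta$ gives $|M_t'|\le C\eta^{-2}$. Integrating this vertically completes the proof. ∎

Let $\bar n=\mathbb E_0n$. By Lemma 5, an interval $J\subset[-E_c/8,E_c/8]$ contains on average at most $C(1+|J|)$ levels. On every scale $1\ll\ell\ll E_c$, the rescaled mean density converges to Lebesgue measure.

Call a configuration of $N$ real points *admissible* if $\sup|n-\bar n|\le C_0S$. By Lemmas 3 and 4, we can fix $C_0$ so that $\sup|n-\bar n|\le C_0S/2$ with probability at least $1-e^{-c\Lambda^2}$ under both laws.

**Lemma 6.** *In every admissible configuration, $|\phi_i|\le C\epsilon$ whenever $|x_i|\le L$.*

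*Proof.* Take a nonzero $v\ge0$ supported in $[2,3]$, and let $u=v(\cdot/L)$. By Lemma 5 and Eq. (10),

$$
|\mathbb E_0Y(L\zeta)^2+\pi^2|\le C\epsilon|\operatorname{Im}\zeta|^{-2}
$$

on the support of $\tilde v$. Equation (12) then gives $|\mathbb E_0Q_u|\le C\epsilon L$, while $\mathbb E_0\sum_iu(x_i)\ge cL$. Since $L/t\le\epsilon$, there is at least one admissible configuration $(y^+,X^+)$ with

$$
y^+\in[2L,3L],\qquad m(y^+|X^+)\le2\alpha+C\epsilon .
$$

Now let $(y,X)$ be any admissible configuration with $|y|\le L$, and put $a=y^+-y\ge L$. Then

$$
n_{X+a}(s)-n_{X^+}(s)\le\bar n(s-L)-\bar n(s)+2C_0S+1 .
$$

The right side is at most $CS$ everywhere. It is negative for $|s|\le5L$, where $\bar n(s)-\bar n(s-L)\ge L/2$. By Eq. (7),

$$
m(y|X)=m(y^+|X+a)\le m(y^+|X^+)+CS/L\le2\alpha+C\epsilon .
$$

The lower bound follows by reflection. ∎

Thus information about the ensemble without a gap controls the force in every admissible configuration, however improbable.

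### B. Two-band spectrum

Let $u=v(\cdot/\Delta)$ for a fixed $v\in C_c^\infty(\mathbb R)$. Lemmas 3, 5 and 6 give

$$
\mathbb E_\Delta|Q_u|\le C\epsilon\Delta+o(1). \tag{13}
$$

This bound may be almost of order $N$. The key point is that the fluctuations of $Q_u$ nevertheless tend to zero.

**Lemma 7.** *For admissible $x$ and $x'$,*

$$
|Q_u(x)-Q_u(x')|\le C\epsilon\sup|n_x-n_{x'}|.
$$

*Consequently $\mathbb E_\Delta|Q_u-\mathbb E_\Delta Q_u|\to0$.*

*Proof.* Put $n_*=\min(n_x,n_{x'})$. We can pass from $n_x$ to $n_*$ through the admissible counting functions $\max(n_x-k,n_*)$, $k=0,1,\dots$, and likewise from $n_{x'}$. It therefore suffices to treat the case where $n_x-n_{x'}$ is the indicator of a union of intervals $[p_k,q_k)$ with $q_k<p_{k+1}$.

Slide one point from $p_1$ to $q_1$, then one from $p_2$ to $q_2$, and so on. This turns $x$ into $x'$ through admissible configurations. During the $k$th slide, let $y$ be the moving point, $X_k$ the other points, $\phi$ the value of $\phi_i$ at $y$, and $c_j=-\partial_y\partial_j\log I$. By Lemma 1,

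$$
\frac{dQ_u}{dy}=u'(y)\phi-\frac{u(y)}t+\sum_jc_j\,\big(u(y)-u(x_j)\big),\qquad
\sum_jc_j=\partial_ym(y|X_k).
$$

The intervals are disjoint, so by Lemma 6 the first two terms contribute $O(\epsilon)$ in total.

For $|y|>L$ we have $u(y)=0$, and at most $CS$ points lie in the support of $u$. The bound $c_j\le(y-x_j)^{-2}$ makes the last term $O(S/y^2)$. Its integral is $O(S/L)=O(\epsilon)$.

For $|y|\le L$, the bound $c_j\ge0$ makes the last term at most $2\|u\|_\infty\,\partial_ym(y|X_k)$ in modulus. The configuration $X_{k+1}$ arises from $X_k$ by moving a point leftwards, from $p_{k+1}$ to $q_k$. Hence

$$
m(q_k|X_k)\le m(q_k|X_{k+1})\le m(p_{k+1}|X_{k+1}).
$$

So $m$ is nondecreasing along the entire sequence of slides. The total integral of $\partial_ym$ over $|y|\le L$ is thus at most the oscillation of $m$ there, which is $O(\epsilon)$ by Lemma 6.

This proves the first claim. Applying it to two independent samples and using Lemma 4, we get $\mathbb E_\Delta|Q_u-\mathbb E_\Delta Q_u|\le C\epsilon\Lambda^2+o(1)\to0$. ∎

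We next find the Dyson density. Let $\Sigma=\{y\in\mathbb R:|y|>1\}$. Let $r(\zeta)=\sqrt{\zeta^2-1}$ be the branch on $\mathbb C\setminus[-1,1]$ with $r\sim\zeta$ at infinity. Put

$$
\rho(y)=\frac{|y|}{\sqrt{y^2-1}}\,\mathbf 1_\Sigma(y),\qquad
Y_*(\zeta)=\frac{i\pi\zeta}{r(\zeta)}\quad(\operatorname{Im}\zeta>0),
$$

and extend $Y_*$ to the lower half-plane by conjugation.

**Proposition 8.** *The functions $Y_N(\zeta)=\mathbb E_\Delta Y(\Delta\zeta)$ converge to $Y_*$ off $\mathbb R$, and are $O(1/|\operatorname{Im}\zeta|)$ on bounded sets. In particular, for continuous compactly supported $f$,*

$$
\Delta^{-1}\mathbb E_\Delta\sum_if(x_i/\Delta)\to\int f\rho .
$$

*Proof.* By Lemmas 3 and 5, $k_N(y)=(\mathbb E_\Delta n-\bar n)(\Delta y)/\Delta$ is uniformly bounded. Moreover

$$
Y_N(\zeta)=\mathbb E_0Y(\Delta\zeta)+\int\frac{k_N(y)\,dy}{(y-\zeta)^2}.
$$

This gives the stated bound, and hence compactness. Any limit point $Z$ is a Herglotz function with $|Z(\zeta)-i\pi|\le C/\operatorname{Im}\zeta$ in the upper half-plane. Its measure $\mu$ vanishes on $(-1,1)$ and satisfies

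$$
\mu([0,y])=y+O(1),\qquad y>0. \tag{14}
$$

Equations (10), (12) and (13) give $\langle v,Z^2\rangle=0$ whenever $v(\pm1)=0$. So $(\zeta^2-1)Z^2$ has no jump across $\mathbb R$ and is entire. By the bound on $Z$ it is a quadratic polynomial:

$$
Z^2=-\pi^2\,\frac{\zeta^2+2\gamma\zeta-\lambda}{\zeta^2-1},\qquad \gamma,\lambda\in\mathbb R .
$$

The density of $\mu$ at infinity is $1+\gamma/y+O(y^{-2})$, so Eq. (14) forces $\gamma=0$. Since $Z(0)$ is real, $\lambda\le0$. If $\lambda<0$, then $Z^2$ has a simple zero in the upper half-plane, which is impossible. Thus $Z=Y_*$. ∎

## IV. Local eigenvalue correlations

**Theorem 1.** *Assume (4) and (5), and fix $y_0$ with $|y_0|>1$. Under $\mathbb P_\Delta$, the points $\rho(y_0)(x_i-\Delta y_0)/\delta$ converge in law to the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$.*

We use the following theorem of Kuijlaars and Miña-Díaz [18]. Let $\dots<p_{-1}<0\le p_0<\dots$ satisfy $p_k/k\to1$ as $k\to\pm\infty$, and suppose that $\lim_{T\to\infty}\sum_{0<|p_k|<T}1/p_k$ exists. Consider the orthogonal polynomial ensemble of $\#\{k:|p_k|\le R\}$ points on $[-R,R]$ with weight

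$$
w_R(y)=\lim_{T\to\infty}\prod_{R<|p_k|<T}(1-y/p_k)^2. \tag{15}
$$

Then its correlation kernel converges locally uniformly to the sine kernel as $R\to\infty$.

*Proof of Theorem 1.* Write $x_0=\Delta y_0$ and $\rho_0=\rho(y_0)$.

(i) *The density on the microscopic scale.* Choose $v$ supported in $\Sigma$, with $\tilde v=1$ near $y_0$ and $\tilde v=0$ near $\pm1$. For $\operatorname{Im}z>0$ and $|z-x_0|\le c\Delta$, take $u(x)=v(x/\Delta)/(x-z)$. Partial fractions in Eq. (11) give

$$
\mathbb E_\Delta Y(z)^2=-\Big\langle v,\frac{\mathbb E_\Delta Y(\Delta\zeta)^2}{\zeta-z/\Delta}\Big\rangle+\mathbb E_\Delta Q_u. \tag{16}
$$

The first term on the right is bounded. For fixed $z-x_0$ it tends to $Y_*(y_0)^2=-\pi^2\rho_0^2$, by Proposition 8, Eq. (10) and Cauchy's formula.

Let $K=\sup_{1\le\eta\le c\Delta}|\mathbb E_\Delta Y(x_0+i\eta)|$. For such $\eta$, the mean number of levels within $\eta$ of $x_0$ is at most $2K\eta$. Summing over dyadic shells and using Lemma 6, we get

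$$
|\mathbb E_\Delta Q_u|\le C\epsilon(1+K\Lambda)+o(1).
$$

Equations (10) and (16) now give $K^2\le C+C\epsilon\Lambda K$. So $K\le C$ and $\mathbb E_\Delta Q_u\to0$.

The random Herglotz functions $Y(x_0+\cdot)$ are therefore tight. Let $W$ be a subsequential limit, and let $\mathcal P$ be its poles, counted with multiplicity. Then $\mathcal P$ is the limit of the points $x_i-x_0$. By Eqs. (10) and (16),

$$
\mathbb E|W(z)-i\pi\rho_0|\le C/\operatorname{Im}z\qquad(\operatorname{Im}z\ge1). \tag{17}
$$

(ii) *Regularity of $\mathcal P$.* By Eq. (17), $W$ has no linear term, and the mean number of points in any unit interval is bounded. Comparing $\#(\mathcal P\cap[0,y])$ with $\pi^{-1}\int_0^y\operatorname{Im}W(s+i\sqrt y)\,ds$, we obtain

$$
\mathbb E\,\big|\#(\mathcal P\cap[0,y])-\rho_0y\big|\le C\sqrt y\,\log y\qquad(y\ge2).
$$

The Borel–Cantelli lemma along $y=k^5$ shows that this discrepancy is almost surely $O(y^{4/5})$. The same holds on the negative axis. Hence $\lim_T\sum_{|p|<T}(p-z)^{-1}$ exists and tends to $i\pi\rho_0$ as $z\to i\infty$. It differs from $W$ by a constant, which vanishes by Eq. (17).

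(iii) *Conditional laws.* Fix $R$ such that $\pm R\notin\mathcal P$ almost surely, and condition on the levels outside $x_0+[-R,R]$. By Eq. (6), the $k$ remaining levels have density proportional to $V^2e^{\Phi}\prod_i w(x_i)$, where

$$
\partial_i\Phi=\phi_i,\qquad
\frac{w'(y)}{w(y)}=-2\Big(\sum_{x_j\text{ outside}}\frac1{x_j-y}-\alpha\Big).
$$

The number $k$ is tight. So, with probability tending to one, all configurations with the given exterior are admissible. By Lemma 6, $\Phi$ then oscillates by $O(\epsilon kR)=o(1)$.

By step (ii), $w(x_0+y)/w(x_0)$ converges to the weight (15) built from $\mathcal P$, jointly with the points. Thus the law of $\mathcal P$ is unchanged when its points in $[-R,R]$ are resampled from the corresponding orthogonal polynomial ensemble. In particular $\mathcal P$ is simple. Rescale by $\rho_0$ and let $R\to\infty$. The quoted theorem, with bounded convergence for Laplace functionals, identifies $\rho_0\mathcal P$ as the sine process. ∎

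## V. Smoothed connected density–density correlator

**Theorem 2.** *Assume (4) and (5), and let $f\in C^1_c(\mathbb R)$ be real. Under $\mathbb P_\Delta$, the variable*

$$
X(f)=\operatorname{Tr}f(H/\Delta)-\mathbb E_\Delta\operatorname{Tr}f(H/\Delta)
$$

*converges in law, with all moments, to a centred Gaussian of variance*

$$
\sigma^2(f)=\frac1{4\pi^2}\iint_{|x|,|y|>1}\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\,
\frac{\operatorname{sgn}(xy)\,(xy-1)}{\sqrt{(x^2-1)(y^2-1)}}\,dx\,dy. \tag{18}
$$

*In particular, for two test functions with disjoint supports, the limiting covariance is given by the kernel (1).*

*Proof.* By Lemma 2, $X(f)$ has uniformly Gaussian tails on the scale $[f]$. It therefore suffices to prove convergence in law. The weight in Eq. (18) is positive, so $\sigma$ is a seminorm. On functions supported in a fixed interval, both $[f]$ and $\sigma(f)$ are bounded by $C\|f'\|_\infty$. We may thus assume that $f$ is smooth.

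(i) *Linearization.* Let $v\in C_c^\infty$ with $v(\pm1)=0$, let $u=v(\cdot/\Delta)$, and put $X_\zeta=X((\cdot-\zeta)^{-1})$. Then $Y(\Delta\zeta)=Y_N(\zeta)+X_\zeta/\Delta$. Subtracting the mean from Eq. (12) gives

$$
\mathcal L_u=-2\langle v,Y_NX_\zeta\rangle-\Delta^{-1}\langle v,X_\zeta^2-\mathbb E_\Delta X_\zeta^2\rangle+Q_u-\mathbb E_\Delta Q_u .
$$

By Eq. (10), Lemma 7 and Proposition 8, this equals $-2\langle v,Y_*X_\zeta\rangle+o(1)$ in $L^1$.

Let $\mathcal Hh(x)=\pi^{-1}\,\mathrm{p.v.}\!\int h(y)(x-y)^{-1}dy$. We have $Y_*(\zeta)=\lim_T\int_{-T}^T\rho(y)(y-\zeta)^{-1}dy$, and $\operatorname{Re}Y_*=0$ on $\Sigma$. So for $x\in\Sigma$,

$$
\Big\langle v,\frac{Y_*(\zeta)}{x-\zeta}\Big\rangle
=-\lim_{T\to\infty}\int_{-T}^T\frac{v(x)-v(y)}{x-y}\rho(y)\,dy
=\pi\mathcal H(v\rho)(x).
$$

All rescaled levels lie in $\Sigma$, and hence

$$
\mathcal L_u=-2\pi X\big(\mathcal H(v\rho)\big)+o(1)\quad\text{in }L^1. \tag{19}
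$$

(ii) *Inversion.* Suppose first that $\int_\Sigma f/r=0$. Define

$$
h(x)=\mathbf 1_\Sigma(x)\,\frac{r(x)}\pi\int_\Sigma\frac{f(y)-f(x)}{y-x}\,\frac{dy}{r(y)},\qquad
F(\zeta)=\frac{r(\zeta)}\pi\int_\Sigma\frac{f(y)\,dy}{(y-\zeta)\,r(y)} .
$$

In the upper half-plane, $\pi^{-1}\int_\Sigma[(y-\zeta)r(y)]^{-1}dy=i/r(\zeta)$. It follows that $F$ is bounded there, with $\operatorname{Re}F=h$ on $\mathbb R$ and $\operatorname{Im}F=f$ on $\Sigma$. Our assumption on $f$ gives $F=O(1/\zeta)$ at infinity. Therefore $\mathcal Hh=f$ on $\Sigma$.

On $\Sigma$, the function $h/\rho$ is $(x^2-1)/x$ times a smooth function. It extends smoothly to $\mathbb R$ and vanishes at $\pm1$. Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$, and for large $R$ put $v_R=\chi(\cdot/R)\,h/\rho$. On $\Sigma$,

$$
\mathcal H(v_R\rho)=f-e_R,\qquad e_R=\mathcal H\big((1-\chi(\cdot/R))h\big).
$$

Near infinity, $h$ is a power series in $1/x$ without constant term. So $(1-\chi(x/R))h(x)=R^{-1}q(x/R)$, where $|q^{(j)}(x)|\le C_j(1+|x|)^{-1-j}$ uniformly in $R$. Since $\int q'=0$, we get $|\mathcal Hq'(x)|\le C(1+|x|)^{-3/2}$. By Eq. (8), $[e_R]\le C/R$.

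(iii) *The characteristic function.* Take $u=v_R(\cdot/\Delta)$ and $\Psi=e^{i\theta X(f)}$ in Eq. (11). By Proposition 8 and Lemma 2,

$$
\Delta^{-1}\sum_i(v_Rf')(x_i/\Delta)\to\int hf'\quad\text{in }L^1.
$$

Use Eq. (19), and let first $N$ and then $R$ tend to infinity. For $\varphi_N(\theta)=\mathbb E_\Delta\Psi$ we obtain

$$
\varphi_N'(\theta)=-\frac{\theta}{2\pi}\Big(\int hf'\Big)\varphi_N(\theta)+o(1),
$$

locally uniformly in $\theta$. So $X(f)$ is asymptotically Gaussian with variance $(2\pi)^{-1}\int hf'$.

To evaluate it, write $f'(x)(f(y)-f(x))=-\frac12\partial_x(f(x)-f(y))^2$ and integrate by parts in $x$, using

$$
\partial_x\frac{r(x)}{y-x}=\frac{xy-1}{r(x)\,(x-y)^2}.
$$

The boundary terms vanish at $\pm1$ and cancel between $\pm\infty$. The result is $(2\pi)^{-1}\int hf'=\sigma^2(f)$.

(iv) *General $f$.* Let $\psi_j=\vartheta-\vartheta(\cdot/j^{\,j})$. Then $\int_\Sigma\psi_j/r=j\log j+O(1)$, whereas $[\psi_j]\le Cj$ by Eq. (9). Direct estimation of Eq. (18) gives $\sigma^2(\psi_j)\le Cj\log j$.

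Choose $\lambda_j=O(1/(j\log j))$ so that $f_j=f-\lambda_j\psi_j$ satisfies $\int_\Sigma f_j/r=0$. Both $[f-f_j]$ and $\sigma(f-f_j)$ tend to zero as $j\to\infty$. Lemma 2 is uniform in $N$, so the limit theorem passes from $f_j$ to $f$.

Finally, polarizing Eq. (18) and setting $x=\varepsilon/\Delta$, $y=\varepsilon'/\Delta$ gives the kernel (1). ∎

## VI. Concluding remarks

Under assumptions (4) and (5), the bulk sine law and the correlator (1) found in Ref. [1] survive the loss of unitary invariance. The limit (18) depends neither on $H_0$ nor on the parity of $N$. In Ref. [1], the parity effect for bounded spectra reflects the integer number of levels in each band [5]. Here that number has the vanishing influence isolated in step (iv) of Sec. V.

Some restriction of the form $\Delta\ll\Gamma$ is to be expected, since even without a gap the fluctuations change on the scale $\Gamma$ [12]. We do not expect the factor $(\log N)^6$ to be necessary.

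The proof needs a GUE component, although a weak one suffices. For a random $H_0$, the theorems apply with $H_0$ held fixed. They do not cover real symmetric matrices, Wigner matrices without a Gaussian component, or diffusive conductors.

## Appendix A: Second derivatives of $\log I$

In Appendices A and B we may assume, by continuity, that $B$ has distinct eigenvalues $b_1<\dots<b_N$. The Harish-Chandra–Itzykson–Zuber formula [19] states that

$$
I(x)=\mathrm{const}\cdot D(x)/V(x),\qquad D(x)=\det\big(e^{x_ib_k}\big).
$$

The identity in Lemma 1 follows by differentiating $I(x_1+a,\dots,x_N+a)=e^{a\operatorname{Tr}B}I(x)$.

For the upper bound, fix the other variables at distinct values. The determinant is an alternating form in rows $i$ and $j$ modulo the other $N-2$ rows. Hence $D=p(x_i)q(x_j)-q(x_i)p(x_j)$ for some functions $p,q$. With $w=p'q-pq'$,

$$
\partial_i\partial_j\log|D|=w(x_i)w(x_j)/D^2 .
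$$

The function $w(y)$ is a constant multiple of $I(y,y,\dots)\prod_{k\ne i,j}(y-x_k)^2$, so it does not change sign. Since $\partial_i\partial_j\log|V|=(x_i-x_j)^{-2}$, we get $c_{ij}\le(x_i-x_j)^{-2}$.

For the lower bound, the symmetry of $I$ lets us take $i=1$ and $j=N$. For Haar distributed $U$, the eigenvalues of the upper left corners of $UBU^*$ are uniformly distributed on the Gelfand–Tsetlin polytope of interlacing arrays [20]. Let $s_k$ be the sum of the $k$th row of the array, so that $(UBU^*)_{kk}=s_k-s_{k-1}$.

The integrand of $I$ is then the exponential of a linear function of the array. The polytope is closed under coordinatewise maximum and minimum. The normalized tilted density $\varrho$ thus satisfies the lattice condition

$$
\varrho(a\vee a')\,\varrho(a\wedge a')\ge\varrho(a)\,\varrho(a').
$$

By the FKG inequality [21], increasing functions are positively correlated under such a density. Therefore

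$$
c_{1N}=-\operatorname{Cov}(s_1,\operatorname{Tr}B-s_{N-1})=\operatorname{Cov}(s_1,s_{N-1})\ge0 .\qquad∎
$$

## Appendix B: Inequalities for the counting function

Restrict the levels to a grid $y_1<\dots<y_M$ with $M>N$. Give an $N$-point subset $A$ the probability

$$
\varpi(A)\propto V(A)D(A)\prod_{y\in A}w(y),\qquad w(y)=e^{-y^2/2t}\,\mathbf 1_{|y|\ge\Delta}.
$$

Rows are taken in increasing order, so $V(A)$ and $D(A)$ are positive. As the grid becomes fine and wide, $\varpi$ converges to the law (6). It suffices to prove Lemmas 2 and 3 for $\varpi$.

**The lattice condition.** A *height function* is a map $h:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$ and $h(k+M)=h(k)+N$. It encodes the set $\{y_k:h(k)>h(k-1)\}$, which does not change when a constant is added to $h$. Height functions form a distributive lattice. We claim that

$$
D(h\vee h')\,D(h\wedge h')\ge D(h)\,D(h'). \tag{B1}
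$$

Since $D>0$, it is enough to check this when $h$ and $h'$ each differ from $h\wedge h'$ at a single site per period. Each then moves one point to a cyclically adjacent site, say $b\to a$ and $d\to c$, with $a,b,c,d$ in cyclic order. Suppressing the other $N-2$ points, the Plücker relation reads

$$
D_{ac}D_{bd}=D_{ad}D_{bc}+D_{ab}D_{cd},
$$

which gives Eq. (B1). The same argument applies to $V$. The product of the weights $w$ over both configurations is unchanged, because $h\vee h'+h\wedge h'=h+h'$.

**Proof of Lemma 3.** Close the line into a circle, and let $J=(-\Delta,\Delta)$. Normalize height functions to vanish at one end of $J$. The event that $J$ is empty is then monotone. The number of levels on any arc of $J^c$ that starts at this end is monotone in the same direction. By the FKG inequality for the unconditioned law, conditioning on the gap increases the mean of this number.

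Split $J^c$ into two arcs, one starting at each end of $J$. The two increases are nonnegative, and their sum is $\mathbb E_0\#J$. So each lies in $[0,\mathbb E_0\#J]$.

A half-line disjoint from $J$ is the difference of two arcs that start at the same end. This proves the lemma for $s\notin J$. For $s\in J$, both $\mathbb E_\Delta n(s)$ and $\mathbb E_0n(s)$ lie in $\mathbb E_0n(-\Delta)+[0,\mathbb E_0\#J]$. ∎

**Sorting.** Let $h_+$ and $h_-$ be $(h+h')/2$ rounded up and down. Then

$$
D(h)\,D(h')\le D(h_+)\,D(h_-). \tag{B2}
$$

This is a case of Skandera's inequalities for minors [22]. It follows from Eq. (B1) by the usual argument of discrete convex analysis [23].

Indeed, let $q=\max(h-h')$, and suppose $q-\min(h-h')\ge2$. Lower $h$ and raise $h'$ by one wherever $h-h'=q$. By Eq. (B1) applied to $h$ and $h'+q-1$, the product of the determinants does not decrease. The sum $h+h'$ is preserved, and the oscillation of $h-h'$ drops. Iterating, we arrive at $h_\pm$, up to order and additive constants.

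For $V$ the gain from sorting can be computed exactly. Let $A,A'$ be two configurations, and let $A_\pm$ be their sorted versions. Put $d=n_A-n_{A'}$ and $d_0=n_{A_+}-n_{A_-}$, so that $d_0=d\bmod2$. Both functions jump at the same points $z_k$, by $\tau_k=\pm1$ and $\tau_k^0=\pm1$ respectively. Then

$$
\begin{aligned}
\log\frac{V(A_+)V(A_-)}{V(A)V(A')}
&=\frac14\sum_{k\ne l}(\tau^0_k\tau^0_l-\tau_k\tau_l)\log|z_k-z_l|\\
&=\frac18\iint\frac{(d(x)-d(y))^2-(d_0(x)-d_0(y))^2}{(x-y)^2}\,dx\,dy .
\end{aligned}
$$

For the second equality, apply the identity

$$
\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy=-2\iint f'(x)f'(y)\log|x-y|\,dx\,dy
$$

to mollifications of $d$ and $d_0$. The self-energies of the jumps cancel.

For integers $j\ge0$ we have $j^2-(j\bmod2)\ge(j-1)_+^2$. Together with Eq. (B2), this yields

$$
\varpi(A)\varpi(A')\,e^{\mathcal E/8}\le\varpi(A_+)\varpi(A_-),\qquad
\mathcal E=\iint\frac{(|d(x)-d(y)|-1)_+^2}{(x-y)^2}\,dx\,dy. \tag{B3}
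$$

**Proof of Lemma 2.** Let $F(A)=\sum_{y\in A}f(y)$. For any $k$ in the definition of $[f]$,

$$
|F(A)-F(A')|=\Big|\int f'd\Big|=\frac12\Big|\iint k(x,y)\,(d(x)-d(y))\,dx\,dy\Big| .
$$

By the Cauchy–Schwarz inequality,

$$
|F(A)-F(A')|\le[f]\big(1+\sqrt{\mathcal E}\big)\le K+\mathcal E/8,\qquad K=[f]+2[f]^2.
$$

We now use the discrete Prékopa–Leindler inequality of Klartag and Lehec [24]. It states that if nonnegative functions on $\mathbb Z^M$ satisfy

$$
f_1(a)f_2(a')\le f_3\big(\lfloor\tfrac{a+a'}2\rfloor\big)\,f_4\big(\lceil\tfrac{a+a'}2\rceil\big)\quad\text{for all }a,a',
$$

then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Identify a configuration with its counting function on the grid, and set $\varpi=0$ on all other vectors. By Eq. (B3), the hypothesis holds for $\varpi e^{F}$, $\varpi e^{-F}$, $e^K\varpi$ and $\varpi$. As in Maurey's proof of Gaussian concentration [25], Jensen's inequality then gives

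$$
\mathbb Ee^{\xi(f)}\le\mathbb Ee^F\,\mathbb Ee^{-F}\le e^{[f]+2[f]^2}.
$$

Apply this to multiples of $f$ and use Markov's inequality. ∎

**Proof of Eqs. (8) and (9).** If $f$ is supported in an interval $J$, the kernel

$$
k(x,y)=\big(f'(x)\mathbf 1_J(y)-f'(y)\mathbf 1_J(x)\big)/|J|
$$

gives $[f]\le C|J|\,\|f'\|_\infty$. A dyadic partition of unity then gives Eq. (8).

For Eq. (9), let $\vartheta_l=\vartheta(\cdot/b^l)$ and take

$$
k(x,y)=\sum_{l=0}^{j-1}\big(\vartheta_l'(x)\vartheta_{l+1}'(y)-\vartheta_{l+1}'(x)\vartheta_l'(y)\big).
$$

The terms have disjoint supports. Each contributes at most $2$ to $\|k\|_{L^1}$ and at most $Cb$ to $\|(x-y)k\|_{L^2}^2$. ∎

## Appendix C: Rigidity of the spectrum

We prove Lemma 4. Shifting $G$ by a polynomially large multiple of the identity shows that the gap has probability at least $\exp(-N^C)$. The norm of $G$ has Gaussian tails. Hence there is $T=N^{C}$ such that $\mathbb P(\|H\|>T)\le e^{-N}$ under both laws.

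Given the other levels, one level has density proportional to $P(y)^2w(y)$ on the allowed set. Here $P$ is a polynomial of degree $N-1$, and $|w'/w|\le N^C$ for $|y|\le T+2$. On any interval $J$, expansion in Legendre polynomials gives

$$
\max_JP^2\le N^2|J|^{-1}\int_JP^2 .
$$

Take allowed intervals $J$ of length $N^{-C}$. It follows that the mean level density on $[-T-1,T+1]$ is at most $1/\eta$, for some $\eta=N^{-C'}$.

Choose $j=O(\Lambda)$ with $2^j\eta\ge2T$. For $|s|\le T+\frac12$, put

$$
f_s(x)=\vartheta\Big(\frac{x-s}\eta\Big)-\vartheta\Big(\frac{x-s}{2^j\eta}\Big).
$$

By Eq. (9), $[f_s]\le C\Lambda$. Lemma 2 and a union bound give $|\xi(f_s)|\le\Lambda^2/2$ for all such $s\in\eta\mathbb Z$, outside an event of probability $e^{-c\Lambda^2}$.

When $\|H\|\le T$ and $|y|\le T$, the number $N-n(y)$ lies between two of the statistics $\sum_if_s(x_i)$, with $|s-y|\le4\eta$. Their means differ from $N-\mathbb En(y)$ by $O(1)$. For $|y|>T$, the bound follows directly from $\mathbb P(\|H\|>T)\le e^{-N}$. ∎
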